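\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\unhash}{\textsc{unhash}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{UNHASH: Feature Selection Matches Feature Hashing on Every Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear models with billions of features are usually trained in a hashed or sketched form.
Sketching saves memory but hides which features the model relies on.
Feature selection keeps this information, but it discards almost all features, and so it might be less accurate.
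We prove that, for least squares, a sketch never has more than a constant-factor advantage in size.
On every dataset, a model stored in $b$ bits by any randomly signed sketch, with any decoder and any training procedure, is matched in loss by a model on $(2\ln 2)\,b+\mathcal{O}(1)$ original features.
The constant $2\ln 2$ is optimal, and a polynomial-time algorithm, \unhash{}, attains it in expectation.
Feature hashing with $m$ real weights of unlimited precision is matched by $\mathcal{O}(m)$ features.
None of these results assumes sparsity, incoherence, conditioning or a norm bound, and none depends on the dimension.
For convex Lipschitz losses with bounded predictions, coming within $\varepsilon$ of the sketch takes $\Theta(b/\varepsilon)$ features in the worst case.
\end{abstract}

\section{Introduction}

A linear model is easy to interpret when it uses a short list of named features. Given a data matrix $X\in\R^{n\times p}$ and responses $y\in\R^n$, feature selection looks for a few columns of $X$ that predict $y$ well. In text, genomics and click prediction, $p$ can be so large that a dense weight vector does not fit in memory.

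The usual remedy is \emph{feature hashing} \citep{weinberger}, which multiplies each feature by a random sign and adds it to one of $m$ buckets. Every feature contributes to the prediction, but the trained weights no longer refer to individual features. \citet{mission} proposed MISSION, which accumulates gradients in a Count-Sketch and keeps the names of the heaviest coordinates. They observed that the selected features were about as accurate as feature hashing on several very large datasets.

Their data were neither random nor well-conditioned, and nothing guaranteed that a good sparse model existed. The available analyses of feature selection by sketching assume an isotropic design and a sparse target \citep{steinhardt,mission}, or give errors that grow with a norm of the weights \citep{tai}. They do not say whether some dataset lets a sketch, which uses all features at once, beat every short list of features. Indeed, \citet{desai} argue that hashed models have an inherent capacity advantage over sparse ones.

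In this paper we settle this question for linear least squares. \emph{Whenever a randomly signed sketch predicts well, a sparse model of comparable size predicts at least as well.} The success of hashing thus implies the sparsity that other analyses assume.

{\bf Contributions:} We prove the following for arbitrary data.
\begin{enumerate}
\item Every trained $b$-bit sketch has a sparse counterpart with the same mean, no larger covariance, and at most $(2\ln2)\,b$ nonzero weights in expectation (Theorem~\ref{thm:twin}). One counterpart serves for the training loss and for every test distribution.
\item From a single trained model, \unhash{} selects features that match its squared loss, with the same optimal constant (Theorem~\ref{thm:unhash}).
\item Precision does not help the sketch. Hashing into $m$ real buckets is matched by $\mathcal{O}(m)$ features (Theorem~\ref{thm:fh}). Any signed linear sketch with $m$ real parameters, and the median decoder of MISSION, are matched by $\mathcal{O}(m\log m)$ features (Theorem~\ref{thm:poly}). The latter can be sampled with memory polylogarithmic in $p$.
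\item For convex Lipschitz losses, interpretability has a price, which is exactly of order $1/\varepsilon$ (Theorem~\ref{thm:lip} and Section~\ref{sec:tight}).
\end{enumerate}

\section{Review: Count-Sketch and Volume Sampling}
\label{sec:review}

A Count-Sketch \citep{charikar} has several rows of counters. Row $i$ uses a hash function $h_i$ and a sign function $s_i$. The weight of feature $j$ is read as the median over $i$ of $s_i(j)\theta_{i,h_i(j)}$. With $\mathcal{O}(\epsilon^{-2}\log(p/\eta))$ counters, all coordinates of a sketched vector $\beta$ are recovered within $\epsilon\|\beta\|_2$ with probability $1-\eta$.

\emph{Volume sampling} of size $k$ from a matrix $Z$ draws a set $T$ of $k$ columns with probability proportional to $\det(Z_T^\top Z_T)$ \citep{drvw}. It runs in polynomial time \citep{dr}. If $\rank Z\le k$, we let it return a basis of the columns.

\section{Problem Formulation}

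Write $F(\beta)=\|y-X\beta\|_2^2$. For a set $T$ of features, let $F(T)$ be the minimum of $F$ over vectors supported on $T$. A population squared loss with finite second moments can also be written in this form.

A \emph{signed sketch} consists of a state space $\Theta$, a decoder $a:\Theta\to\R^p$, and uniformly random signs $\sigma\in\{\pm1\}^p$ that are independent of the decoder and the data. The state $\theta$ represents the weight vector
\begin{equation}
v=\sigma\odot a(\theta),
\end{equation}
where $\odot$ is the entrywise product. The sketch has \emph{$b$ bits} if $|\Theta|\le2^b$. The decoder is otherwise arbitrary. It may depend on the data and on other hash functions, on which we condition, and its description is free. \emph{Training} is any randomized rule that chooses $\theta$ after seeing $\sigma$ and the data.

Feature hashing is the case $a_j(\theta)=\theta_{h(j)}$. For the Count-Sketch, take $\sigma=s_1$ and let $a_j(\theta)$ be the median of $s_1(j)s_i(j)\theta_{i,h_i(j)}$; the products $s_1s_i$ are independent of $s_1$. Truncating to the largest magnitudes preserves this form. Gaussian, Rademacher and randomized Hadamard projections are signed sketches as well.

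Our goal is a small set $T$ with $F(T)\le F(v)$.

\subsection{Earlier Comparisons}

Maurey's sampling argument and its greedy versions sparsify any model, with an error governed by its $\ell_1$ norm \citep{ssz}. For a hashed model this norm can grow with $p$. Sampling weights independently also destroys cancellations between correlated features, and a trained sketch may rely on those cancellations. Uniform column sampling can be much worse than random projection \citep{slawski}.

The closest earlier result is due to \citet{dllm}. They show that the expected residual of a random projection is close to that of ridge regression. Determinantal sampling has exactly this expected residual \citep{mutny}, so it performs like the projection. Their theorem is for linear sketches with independent sub-Gaussian entries or similarly concentrated rows, and it needs the stable rank of the data to exceed the sketch size. We place no condition on the data, and we allow hashing and nonlinear decoders.

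\section{The \unhash{} Algorithm}

\unhash{} scales each column $X_j$ by the magnitude of its trained weight and runs a softened Gram--Schmidt sweep over the scaled columns (Alg.~\ref{alg}). A column with a large residual is kept and projected out. A column with a small residual is kept with proportional probability and is projected out only in that proportion. The sweep resembles online leverage score sampling \citep{cmp}, but it uses no oversampling.

\begin{algorithm}[ht]
\caption{\unhash{}}
\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} data $X,y$, trained weights $v$, budget $\kappa>0$
\STATE Set $z_j=|v_j|X_j$. If these vectors have rank at most $\kappa$, let $T$ index a basis and go to the last line.
\STATE For $\lambda>0$, let $R_0=I$ and, for $j=1,\dots,p$,
\[
\alpha_j=z_j^\top R_{j-1}z_j,\quad \pi_j=\min\{\alpha_j/\lambda,1\},\quad
R_j=R_{j-1}-\frac{R_{j-1}z_jz_j^\top R_{j-1}}{\max\{\alpha_j,\lambda\}}.
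\]
\STATE Choose $\lambda$, as a function of $z_1,\dots,z_p$, so that $\sum_j\pi_j=\kappa$.
\STATE Put each $j$ into $T$ independently with probability $\pi_j$.
\STATE {\bf Return:} $T$ and the least-squares fit on $T$
\end{algorithmic}
\end{algorithm}

The sum $\sum_j\pi_j$ is continuous in $\lambda$. It equals the rank for small $\lambda$ and tends to zero as $\lambda\to\infty$, so $\lambda$ can be found by bisection. Stopping at a sum slightly above $\kappa$ amounts to using a slightly larger budget.

{\bf Why Bits Become Features:} A sketch can favor a direction only by correlating its state with the random signs. A $b$-bit state reveals at most $b$ bits about those signs, so most of them remain unpredictable. An unpredictable sign adds noise, and a rare large weight can add the same noise. Our first theorem makes this exact. Mutual information is measured in nats.

\begin{theorem}
\label{thm:twin}
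Let $v=\sigma\odot a(\theta)$ be the output of any training rule for a $b$-bit signed sketch. There is a random vector $w$ with
\[
\E w=\E v,\qquad \Cov(w)\preceq\Cov(v),\qquad \E\|w\|_0\le 2I(\sigma;\theta)\le(2\ln2)\,b .
\]
Hence $\E\, G(w)\le\E\, G(v)$ for every convex quadratic function $G$.
\end{theorem}

{\bf Selection from a Single Trained Model:} The vector $w$ is built from the conditional law of $\sigma$ given $\theta$, which may be hard to compute. \unhash{} needs only the trained weights, and it competes with the loss that they actually achieve.

\begin{theorem}
\label{thm:unhash}
Fix any $X,y$, any $b$-bit signed sketch and $\delta\in(0,1)$. Let $\kappa=2\ln(2^b/\delta)$. With probability at least $1-\delta$ over $\sigma$, the following holds for all representable vectors $v$ simultaneously. The output of \unhash{} satisfies
\[
\E|T|\le\kappa,\qquad \E F(T)\le F(v),
\]
where the expectations are over its own coins. Moreover, some set $T$ with $|T|\le\lceil\kappa\rceil+1$ has $F(T)\le F(v)$.
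\end{theorem}

The case $b=0$ is a geometric statement: \emph{an ellipsoid that contains more than an $e^{-t}$ fraction of $\{\pm1\}^p$ contains a point with at most $\lceil2t\rceil+1$ nonzero coordinates.}

{\bf Sparsity Characterizes Compressibility:} Fix a dataset and an attainable target loss. Let $k^*$ be the least number of features that reach it. Let $b^*$ be the least number of bits with which some signed sketch reaches it with probability above $1/2$. Then
\[
b^*\le k^*\le(2\ln2)\,b^*+4 .
\]
The right inequality is Theorem~\ref{thm:unhash}. For the left one, let the decoder know the magnitudes of the best sparse model and store its $k^*$ signs.

\section{Real-Valued Sketches and Other Losses}

\subsection{Feature Hashing with Unlimited Precision}

A real parameter can carry unboundedly many bits, and ill-conditioned data can reward very precise cancellations. Nevertheless, each bucket is worth only a constant number of features. Throughout, $C$ and $c$ denote positive absolute constants.

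\begin{theorem}
\label{thm:fh}
Fix any $X,y$ and any $h:[p]\to[m]$, and let $a_j(\theta)=\theta_{h(j)}$. With probability at least $1-\delta$ over $\sigma$,
\[
\min_{|T|\le C(m+\ln(1/\delta))}F(T)\ \le\ \min_{\theta\in\R^m}F(\sigma\odot a(\theta)).
\]
\end{theorem}

This theorem asserts existence. For one more logarithmic factor, we obtain an efficient rule that covers many more decoders.

\begin{theorem}
\label{thm:poly}
Fix any $X,y$. Suppose the range of the decoder is covered by the images of $Q$ polynomial maps $\R^m\to\R^p$ of degree at most $\Delta$, where $m,\Delta\ge1$. There is an integer
\[
k\le C\big(m\ln(2m\Delta)+\ln(Q/\delta)\big)
\]
for which the following holds with probability at least $1-\delta$ over $\sigma$. For every representable $v$, volume sampling of size $2k$ from $X\diag(v)$ satisfies $\E F(T)\le F(v)$.
\end{theorem}

Linear sketches have $Q=\Delta=1$. A Count-Sketch with $m$ counters, with or without truncation to the largest weights, is linear once the weak ordering of the $2m$ numbers $\pm\theta_i$ is fixed. It therefore has $Q\le(2m)^{2m}$. In both cases $\mathcal{O}(m\log m)$ features suffice. A $b$-bit sketch is covered by $2^b$ constant maps, which gives $\mathcal{O}(b)$ features.

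\subsection{Hinge and Logistic Losses}

\begin{theorem}
\label{thm:lip}
Let $\mathcal{L}(\beta)=\E_{(x,y)}\ell(\ip{x}{\beta},y)$, where $\ell$ is convex and $1$-Lipschitz in its first argument. Let $v$ be a trained $b$-bit signed sketch with $|\ip{x}{v}|\le B$ almost surely. For every integer $N\ge1$ there is a random vector $\bar w$ with
\[
\E\|\bar w\|_0\le(2\ln2)\,Nb,\qquad \E\mathcal{L}(\bar w)\le\E\mathcal{L}(v)+4B/N .
\]
\end{theorem}

\section{Tightness}
\label{sec:tight}

All three examples use $X=I_p$ and $y=(1,\dots,1)$. Here $F(w)\ge p-\|w\|_0$, so lowering the squared loss by $g$ takes at least $g$ features.

{\bf The Constant $2\ln2$:} Let the decoder list $2^b$ independent uniform sign vectors, each scaled by $\gamma=\sqrt{2b\ln2/p}$. Choosing the best one lowers the loss by $2\gamma M-\gamma^2p$, where $M$ is the maximum of $2^b$ independent sums of $p$ signs. As $p\to\infty$, $\E M/\sqrt p$ tends to the expected maximum of $2^b$ standard Gaussians, which is $(1-o_b(1))\sqrt{2b\ln2}$. The expected gain tends to $(2\ln2-o_b(1))\,b$. So the constant in Theorem~\ref{thm:twin} is optimal. The maximum is concentrated, so the same holds for Theorem~\ref{thm:unhash}.

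{\bf Linear Dependence on $m$:} With $m$ equal buckets, hashing lowers the loss by $(m/p)\sum_{l}(\sum_{h(j)=l}\sigma_j)^2$. This tends in law to $\chi^2_m$ as $p\to\infty$. So Theorem~\ref{thm:fh} needs $\Omega(m)$ features.

{\bf The Factor $1/\varepsilon$:} Use the hinge loss averaged over the rows, and split $p=bM$ features into $b$ buckets of odd size $M$. Store the majority sign of each bucket. The predictions are $\pm1$, and by Khintchine's inequality the expected loss is at most $1-1/\sqrt{2M}$. Any $w$ has loss at least $1-\|w\|_0/p$. Coming within $\varepsilon=1/\sqrt{8M}$ of the sketch therefore needs $\E\|w\|_0\ge\varepsilon p=b/(8\varepsilon)$. This matches Theorem~\ref{thm:lip}.

\section{Implementation Details and Discussion}

{\bf Memory:} The selection rule of Theorem~\ref{thm:poly} can be run without storing any vector of length $n$ or $p$. As in MISSION, its main operation is adding gradients to a Count-Sketch. We count real numbers as words and assume ideal hash functions.

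\begin{proposition}
\label{prop:stream}
Suppose the rows of $X$ can be streamed and each $v_j$ can be queried. Volume sampling of size $k$ from $X\diag(v)$ can be simulated within total variation $\varepsilon\le1/2$ using $\mathcal{O}(k\log(k/\varepsilon))$ passes and $(k^2/\varepsilon)\,\mathrm{polylog}(kp/\varepsilon)$ words.
\end{proposition}

{\bf Scope:} The random signs are essential. Unsigned hashing fits the example of Section~\ref{sec:tight} exactly with one bucket, while no sparse model does. Our bounds count features, and storing a feature's name takes about $\log_2p$ further bits. The theorems concern the selection rules given here. They do not assert that the iteration of MISSION finds equally good features.

\section{Conclusion and Future Work}

We showed that a signed sketch for least squares can be exchanged for a comparable number of named features on any dataset, and we found the exact exchange rate per bit. Two questions remain. The first is whether the factor $\log m$ in Theorem~\ref{thm:poly} can be removed for all linear sketches, which would also make Theorem~\ref{thm:fh} efficient. The second is whether the exchange can be made in one pass, with memory nearly linear in the size of the sketch.

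\appendix
\section{Appendix}

This appendix contains the proofs. Vector norms are Euclidean, $P_T$ is the orthogonal projection onto the span of the columns in $T$, and $\|f\|_{L^r}=(\E|f(\sigma)|^r)^{1/r}$. We use four standard facts.

\begin{itemize}
\item[(F1)] For $r\ge1$, $\|\ip{g}{\sigma}\|_{L^{2r}}\le\sqrt{2r}\,\|g\|$ (Khintchine). For $0\preceq B\preceq I$, $\|\sigma^\top B\sigma-\tr B\|_{L^{2r}}\le C(\sqrt{r\tr B}+r)$ \citep{rv}.
\item[(F2)] If $f$ is convex and $\Lambda$-Lipschitz on $\R^p$, then $\Pr[|f(\sigma)-\E f|>u\Lambda]\le Ce^{-cu^2}$ \citep{talagrand}.
\item[(F3)] The mass function of a sum of independent Bernoulli variables with mean $\mu$ is nonincreasing from $\lceil\mu\rceil$ on \citep{darroch}.
\item[(F4)] A $d$-dimensional subspace of $\R^q$ meets at most $\sum_{i\le d}\binom qi$ open orthants \citep{cover}.
\end{itemize}

\subsection{Matching the First Two Moments}

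\paragraph{Proof of Theorem~\ref{thm:twin}}
Condition on $\theta$, and put $\sigma_0=1$. Let $\ell_j$ be a linear form such that $\ell_j(\sigma_0,\dots,\sigma_{j-1})$ is the $L^2$ projection of $\sigma_j$ onto the span of $\sigma_0,\dots,\sigma_{j-1}$. Set $\pi_j=\E\,\ell_j(\sigma)^2\in[0,1]$. Draw independent $\xi_j\sim\mathrm{Bernoulli}(\pi_j)$ and define
\[
\omega_0=1,\qquad \omega_j=\frac{\xi_j}{\pi_j}\,\ell_j(\omega_0,\dots,\omega_{j-1}),
\]
with $\omega_j=0$ if $\pi_j=0$.

Let $M_j$ and $M_j'$ be the second-moment matrices of $(\sigma_0,\dots,\sigma_j)$ and $(\omega_0,\dots,\omega_j)$. We show by induction that $M_j'\preceq M_j$. Let $L$ be the linear map $u\mapsto(u,\ell_j(u))$, and let $E$ have a single $1$ in its last diagonal entry. Since $\sigma_j-\ell_j(\sigma)$ is orthogonal to the earlier coordinates,
\[
M_j=LM_{j-1}L^\top+(1-\pi_j)E .
\]
The induction hypothesis gives $\E\,\ell_j(\omega)^2\le\pi_j$. If $\pi_j>0$, then $\omega_j$ has conditional mean $\ell_j(\omega)$, so
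\[
M_j'=LM_{j-1}'L^\top+(\pi_j^{-1}-1)\,\E[\ell_j(\omega)^2]\,E\preceq M_j .
\]
If $\pi_j=0$, then $\ell_j(\omega)=0=\omega_j$ almost surely, and $M_j'=LM'_{j-1}L^\top\preceq M_j$.

The positive semidefinite matrix $M_p-M_p'$ has a zero in position $(0,0)$, so its first row vanishes. Thus $\omega$ and $\sigma$ have the same mean. Put $w=a(\theta)\odot(\omega_1,\dots,\omega_p)$. Then $\E w=\E v$ and $\E ww^\top\preceq\E vv^\top$ hold given $\theta$, and hence unconditionally.

We bound the sparsity as in the entropic proof of Chang's inequality \citep{imr}. Given $\theta$, let $\mu_j=\E[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]$. Since $\ell_j(\sigma)$ is also the projection of $\mu_j$, we have $\pi_j\le\E\mu_j^2$. By Pinsker's inequality, a sign with mean $\mu$ has relative entropy at least $\mu^2/2$ from a uniform sign. The chain rule gives
\[
\sum_j\pi_j\le2\,\mathrm{KL}\big(\mathrm{law}(\sigma\mid\theta)\,\|\,\mathrm{uniform}\big).
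\]
Averaging over $\theta$ yields $\E\|w\|_0\le2I(\sigma;\theta)\le2\ln|\Theta|$. \qed

\paragraph{Proof of Theorem~\ref{thm:lip}}
Let $\bar w$ be the average of $N$ independent copies of $w$. Fix $(x,y)$, and let $\bar u$ and $s^2$ be the mean and variance of $\ip{x}{v}$. Then $\ip{x}{\bar w}$ has mean $\bar u$ and variance at most $s^2/N$. We may assume $s>0$.

The loss is an affine function of the prediction $u$ plus a nonnegative mixture, of total mass at most $2$, of functions $(\pm(u-\bar u)-d)_+$ with $d\ge0$. Fix one such function. Let $D$ and $D'$ be the values of $\pm(u-\bar u)$ under $v$ and $\bar w$. Both have mean zero, and $|D|\le2B$. Therefore
\[
\E(D-d)_+\ge\tfrac12\E|D|-d\ge\frac{s^2}{4B}-d,\qquad
\E(D'-d)_+\le\min\Big\{\frac{s}{2\sqrt N},\frac{s^2}{4Nd}\Big\}.
\]
If $d\ge s^2/(8B)$, the second expectation is at most $2B/N$. Otherwise it exceeds the first by at most $s/(2\sqrt N)-s^2/(8B)\le B/(2N)$. Integrating over the mixture and over $(x,y)$ completes the proof. \qed

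\subsection{Analysis of \unhash{}}

We need two lemmas. The first collects properties of volume sampling; identities such as \eqref{eq:vs} are standard in its analysis.

\begin{lemma}
\label{lem:vs}
Let $K=ZZ^\top$ have eigenvalues $\gamma_i$ and orthonormal eigenvectors $u_i$. Let $e_k$ be the $k$-th elementary symmetric polynomial of the eigenvalues, and $e_k^{(i)}$ the same with $\gamma_i$ omitted. For $k<\rank Z$, volume sampling of size $k$ satisfies
\begin{equation}
\label{eq:vs}
\E(I-P_T)=\sum_ir_i(k)\,u_iu_i^\top,\qquad
r_i(k)=\frac{e_k^{(i)}}{e_k}=\frac1{1+o_i(k)},
\end{equation}
where $o_i(k)=\gamma_ie^{(i)}_{k-1}/e^{(i)}_k$. The ratio $o_i(k)/k$ is nondecreasing in $k$. Finally, for any $Z$ with $\tr K(I+K)^{-1}\le\kappa$ and any $y$, some set $T$ of at most $\lceil\kappa\rceil+1$ columns has $\|(I-P_T)y\|^2\le y^\top(I+K)^{-1}y$.
\end{lemma}

\begin{proof}
Consider the coefficient of $t$ in the sum of the principal $(k+1)$-minors of $K+tyy^\top$. By Cauchy--Binet it is $\sum_{|T|=k}\det(Z_T^\top Z_T)\|(I-P_T)y\|^2$. In the eigenbasis it is $\sum_ie_k^{(i)}\ip{u_i}{y}^2$. Together with $e_k=e_k^{(i)}+\gamma_ie_{k-1}^{(i)}$, this proves \eqref{eq:vs}. The monotonicity follows from Newton's inequality $(e^{(i)}_k)^2\ge(1+1/k)\,e^{(i)}_{k-1}e^{(i)}_{k+1}$.

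Now let $k=\lceil\kappa\rceil+1$. If $\rank Z\le k$, take a basis. Otherwise, note that $l\mapsto e_l^{(i)}$ is proportional to the mass function of a sum of independent Bernoulli variables with means $\gamma_{i'}/(1+\gamma_{i'})$, $i'\ne i$. These means sum to at most $\kappa$, so (F3) gives $e^{(i)}_{k-1}\ge e^{(i)}_k$. Hence $o_i(k)\ge\gamma_i$ and $\E(I-P_T)\preceq(I+K)^{-1}$.
\end{proof}

The second lemma shows that the matrix $R_p$ of Alg.~\ref{alg} lies between selection and sketching. Part (b) is in the spirit of the infimum-convolution inequalities of \citet{maurey}.

\begin{lemma}
\label{lem:sweep}
Let $Z=[z_1,\dots,z_p]$ and $\lambda>0$, and define $\pi_j$, $R_j$ and $T$ as in Alg.~\ref{alg}. Then
\begin{enumerate}
\item[(a)] $\E(I-P_T)\preceq R_p$;
\item[(b)] $\Pr\big[\|y-Z\sigma\|^2\le y^\top R_py\big]\le\exp(-\tfrac12\sum_j\pi_j)$ for every $y$;
\item[(c)] $\tr(I-R_p)\le\sum_j\pi_j$.
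\end{enumerate}
\end{lemma}

\begin{proof}
Rescale $Z$ and $y$ so that $\lambda=1$. By Cauchy--Schwarz, $0\preceq R_j\preceq R_{j-1}\preceq I$. If $\alpha_j=0$, then $R_{j-1}z_j=0$ and step $j$ changes nothing, so assume $\alpha_j>0$. For a vector $u$, write $g=z_j^\top R_{j-1}u$.

(a) Let $Q_j=I-P_{T\cap[j]}$, and assume $\E Q_{j-1}\preceq R_{j-1}$. If $j$ is selected, then $u^\top Q_ju\le(u-\beta z_j)^\top Q_{j-1}(u-\beta z_j)$ for every $\beta$. Taking $\beta=g/\alpha_j$ gives
\[
\E\,u^\top Q_ju\le u^\top R_{j-1}u-\pi_jg^2/\alpha_j=u^\top R_ju .
\]

(b) For all real $g$ and $\alpha\ge0$,
\begin{equation}
\label{eq:cosh}
\ln\cosh g-\frac\alpha2\le\frac{g^2}{2\max\{\alpha,1\}}-\frac{\min\{\alpha,1\}}2 .
\end{equation}
For $\alpha\le1$ this is $\ln\cosh g\le g^2/2$. For $\alpha\ge1$ we need $\ln\cosh g\le g^2/(2\alpha)+(\alpha-1)/2$. The minimum of the right side over $\alpha\ge1$ is $g^2/2$ if $|g|\le1$, and $|g|-1/2$ otherwise. In the second case, $\ln\cosh g\le\ln\cosh1+|g|-1\le|g|-1/2$. This proves \eqref{eq:cosh}.

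Put $\Phi_j(u)=\exp(-u^\top R_ju/2)$. By \eqref{eq:cosh},
\[
\E_{\sigma_j}\Phi_{j-1}(u-\sigma_jz_j)=\Phi_{j-1}(u)\,e^{-\alpha_j/2}\cosh g\le e^{-\pi_j/2}\,\Phi_j(u).
\]
Apply this with $u=y-\sum_{l>j}\sigma_lz_l$ for $j=1,\dots,p$. We obtain
\[
\E\exp(-\|y-Z\sigma\|^2/2)\le\exp\Big(-\tfrac12\sum_j\pi_j\Big)\Phi_p(y),
\]
and Markov's inequality gives (b).

(c) Since $R_{j-1}^2\preceq R_{j-1}$, step $j$ lowers the trace by at most $\alpha_j/\max\{\alpha_j,1\}=\pi_j$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:unhash}}
Fix a state $\theta$. The vectors $z_j=|a_j(\theta)|X_j$ do not depend on $\sigma$, and neither do $\lambda$ and $R_p$. If their rank is at most $\kappa$, the returned basis spans $Xv$ and all claims hold. Otherwise, $Xv$ has the same law as $Z\sigma$, so Lemma~\ref{lem:sweep}(b) gives $F(v)\ge y^\top R_py$ except with probability $e^{-\kappa/2}=\delta2^{-b}$. Take a union bound over the states. Part (a) then gives $\E F(T)\le F(v)$, and $\E|T|=\kappa$.

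For the last claim, the Sherman--Morrison formula shows that $R_p$ is the decreasing limit, as $\eta\downarrow0$, of $(I+K_\eta)^{-1}$, where
\[
K_\eta=\sum_j\frac{z_jz_j^\top}{\max\{\lambda-\alpha_j,\eta\}} .
\]
By part (c), $\tr K_\eta(I+K_\eta)^{-1}\le\kappa$. Apply Lemma~\ref{lem:vs} to the rescaled columns and let $\eta\to0$. There are finitely many sets $T$, so one of them satisfies $F(T)\le y^\top R_py$. \qed

\subsection{Feature Hashing with Real Weights}

Here $a_j(\theta)=\theta_{h(j)}$. The weights can range over unboundedly many scales, so no finite net of them is available. We instead trap each weight vector between an upper and a lower envelope from a small family. The upper envelope limits the signal that hashing can capture. The lower envelope forces noise, by the next lemma.

\begin{lemma}
\label{lem:noise}
Let $k\ge Cm$, $G\in\R^{n\times p}$, $u\in\R^n$ and $s\in[0,\infty)^m$. Suppose $Y=G\diag(a(s))$ satisfies $\|Y\|_{\rm op}\le1$ and $\|Y\|_F^2\ge k/2$. With probability at least $1-Ce^{-ck}$,
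\[
\|G(\sigma\odot a(\theta))-\gamma u\|^2\ge k/1600
\]
for all $\gamma\in\R$ and all $\theta$ with $|\theta_l|\ge s_l$ for every $l$.
\end{lemma}

\begin{proof}
Let $L=10^8$ and $B=Y^\top Y$, so $0\preceq B\preceq I$. Call $B_{jj}\le1$ the mass of feature $j$. Split each bucket greedily into \emph{pieces} of mass in $[L,L+1]$ and one remainder of mass below $L$. For $C$ large, the number $q$ of pieces satisfies
\[
q\ge\frac{k/2-Lm}{L+1}\ge\frac k{4L},\qquad m+1\le\frac q{200}.
\]
Let $W\in\R^{n\times q}$ have the column $Y_J\sigma_J$ for each piece $J$. Let $\mathcal V$ be spanned by $u$ and the vectors $G_{J'}\sigma_{J'}$ for the $m$ remainders $J'$. Then
\[
G(\sigma\odot a(\theta))-\gamma u\in W\rho+\mathcal V,
\]
where $\rho_J=\theta_l/s_l$ for a piece $J$ in bucket $l$. Note that $|\rho_J|\ge1$, and that $\rho$ has at most $2^m$ possible sign patterns.

\emph{Step 1: $W$ has few small singular values.} The matrix $\E W^\top W$ is diagonal with entries in $[L,L+1]$. The variances of the entries of $W^\top W$ sum to at most $2\sum_i\sum_jB_{ij}^2\le2(L+1)q$, where $i$ ranges over features in pieces. So $\E\|W^\top W-LI\|_F^2\le5Lq$. Let $\varsigma_1,\dots,\varsigma_q$ be the singular values of $W$, including zeros, and put
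\[
D=\sum_i(\varsigma_i-\sqrt L)^2=\|W\|_F^2-2\sqrt L\,\|W\|_*+Lq .
\]
Since $(\varsigma-\sqrt L)^2\le(\varsigma^2-L)^2/L$, we have $\E D\le5q$.

The Frobenius norm $\|W\|_F$ and the nuclear norm $\|W\|_*$ are convex in $\sigma$, with Lipschitz constants $1$ and $\sqrt q$. By (F2), with probability $1-Ce^{-cq}$ they are within $\sqrt q$ and $q$ of their means. As $\E\|W\|_F^2\le(L+1)q$, on this event
\[
D\le5q+2\sqrt{L+1}\,q+q+2\sqrt L\,q\le5\sqrt L\,q .
\]
Then at most $4D/L\le q/200$ singular values are below $\sqrt L/2$.

\emph{Step 2: counting sign patterns.} Multiply the signs in each piece $J$ by a further independent sign $\zeta_J$. This preserves the law of $\sigma$, leaves $\mathcal V$ unchanged, and replaces $W\rho$ by $W(\zeta\odot\rho)$. Condition on a value of $\sigma$ for which Step 1 holds.

Projecting out $\mathcal V$ changes $W$ by a matrix of rank at most $m+1$. The projected matrix thus has at most $q/100$ singular values below $\sqrt L/2$. Let $\mathcal N$ be the span of their right singular vectors. Suppose some vector in $W(\zeta\odot\rho)+\mathcal V$ has squared norm below $Lq/400$. Then $\zeta\odot\rho$ has squared distance below $q/100$ from $\mathcal N$. Its entries have magnitude at least $1$, so it agrees in sign with a vector of $\mathcal N$ outside at most $q/100$ coordinates.

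Choose these coordinates and their signs, and apply (F4) to the rest. The number of possible sign patterns of $\zeta\odot\rho$ is at most
\[
2^{q/100}\Big(\sum_{i\le q/100}\binom qi\Big)^2\le2^{q/2}.
\]
So the supposition holds for some $\rho$ with probability at most $2^{m-q/2}$ over $\zeta$. Finally, $Lq/400\ge k/1600$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fh}}
Let $k=\lceil C'(m+\ln(1/\delta))\rceil$ for a large constant $C'$. For $t\in[0,\infty)^m$, put $Z_t=X\diag(a(t))$, $K_t=Z_tZ_t^\top$ and
\[
\tau_l(t)=t_l^2\sum_{h(j)=l}X_j^\top(I+K_t)^{-1}X_j .
\]
Then $\sum_l\tau_l(t)=\tr K_t(I+K_t)^{-1}$, and $\tau_l$ is nonincreasing in every coordinate other than $t_l$.

For each $\sigma$, fix a minimizer $\theta(\sigma)$ and let $v=\sigma\odot a(\theta(\sigma))$. If $Z_{|\theta(\sigma)|}$ has rank at most $k$, a basis of its columns has loss at most $F(v)$. Otherwise, choose $\lambda(\sigma)>0$ so that $\hat\theta(\sigma)=|\theta(\sigma)|/\sqrt{\lambda(\sigma)}$ satisfies $\sum_l\tau_l(\hat\theta)=k$. Call $(\lfloor\tau_l(\hat\theta)\rfloor)_{l\le m}$ the \emph{profile} of $\sigma$. There are at most $\binom{k+m}m$ profiles.

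\emph{Envelopes.} Fix a profile $(k_l)$ that occurs. Let $t$ and $s$ be the coordinatewise maximum and minimum of $\hat\theta(\sigma)$ over the finitely many $\sigma$ with this profile. These two vectors are deterministic. For each $l$, some such $\sigma$ has $\hat\theta_l=t_l$ and $\hat\theta\le t$. Hence $\tau_l(t)\le\tau_l(\hat\theta)\le k_l+1$. In the same way, $\tau_l(s)\ge k_l$. Therefore
\[
\sum_l\tau_l(t)\le k+m\le2k,\qquad\sum_l\tau_l(s)\ge k-m\ge k/2 .
\]
Put $y_0=(I+K_t)^{-1}y$, $\mu=Z_t^\top y_0$ and $y_1=y-y_0=Z_t\mu$. Since $\ip{y_0}{y_1}=\|\mu\|^2$, every $v$ satisfies
\begin{equation}
\label{eq:split}
F(v)=\ip{y}{y_0}+\|\mu\|^2-2\ip{y_0}{Xv}+\|Xv-y_1\|^2 .
\end{equation}
Let $c_0=1/1600$. We define two events for a uniformly random $\sigma$, and use them when $\sigma$ has the fixed profile.

\emph{Signal.} By Hoeffding's inequality and a union bound over $2^m$ sign choices,
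\[
\sum_l\Big|\sum_{h(j)=l}\mu_j\sigma_j\Big|\le\sqrt{c_0k}\,\|\mu\|
\]
except with probability $2^me^{-c_0k/2}$. Since $|\theta_l|\le\sqrt\lambda\,t_l$, this gives $\ip{y_0}{Xv}\le\sqrt{c_0k\lambda}\,\|\mu\|$.

\emph{Noise.} Apply Lemma~\ref{lem:noise} with $G=(I+K_s)^{-1/2}X$ and $u=(I+K_s)^{-1/2}y_1$. Its matrix $Y$ has $\|Y\|_{\rm op}\le1$ and $\|Y\|_F^2=\sum_l\tau_l(s)\ge k/2$. Use its conclusion at $\theta/\sqrt\lambda$ and $\gamma=1/\sqrt\lambda$. Since $(I+K_s)^{-1/2}$ is a contraction, we get $\|Xv-y_1\|^2\ge c_0k\lambda$.

On both events, \eqref{eq:split} gives
\[
F(v)\ge\ip{y}{y_0}+\big(\|\mu\|-\sqrt{c_0k\lambda}\big)^2\ge y^\top(I+K_t)^{-1}y .
\]
By Lemma~\ref{lem:vs}, some set of at most $2k+1$ features has loss at most the right side. The failure probability over all profiles is at most
\[
\big(e(k+m)/m\big)^m\big(2^me^{-c_0k/2}+Ce^{-ck}\big),
\]
which is at most $\delta$ when $C'$ is large. \qed

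\subsection{Polynomial Decoders}

For general decoders we replace the envelopes by a dimension count. The next lemma is the classical Christoffel function bound.

\begin{lemma}
\label{lem:dim}
Suppose that, for each $\sigma$, $f(\sigma,\theta)$ is a polynomial of degree at most $d$ in $\theta\in\R^m$. With probability at least $1-\eta$, every $\theta$ satisfies
\[
f(\sigma,\theta)^2\le\eta^{-1}(d+1)^m\,\|f(\cdot,\theta)\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
The functions $f(\cdot,\theta)$ span a space of dimension at most $(d+1)^m$. Let $(\varphi_i)$ be an orthonormal basis of it. By Cauchy--Schwarz, $f(\sigma,\theta)^2\le\|f(\cdot,\theta)\|_{L^2}^2\sum_i\varphi_i(\sigma)^2$. The last sum has mean equal to the dimension. Apply Markov's inequality.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:poly}}
Let $k=C_1r$ and $r=\lceil C_2(m\ln(2m\Delta)+\ln(Q/\delta))\rceil$, where $C_1$ is a large integer and $C_2$ is large in terms of $C_1$. Let $a$ be one of the $Q$ polynomial maps, and put $Z=X\diag(a(\theta))$. Column signs do not affect volume sampling, so we may sample from $Z$. The claim is immediate if $\rank Z\le2k$, so assume otherwise.

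Use the notation of Lemma~\ref{lem:vs}. Let $R$ be the matrix \eqref{eq:vs} for size $k-1$, and set
\[
\lambda=e_k/e_{k-1},\qquad B=Z^\top RZ/\lambda,\qquad g=Z^\top Ry .
\]
The nonzero eigenvalues of $B$ are among the numbers $\gamma_ir_i(k-1)/\lambda=1-r_i(k)$. Hence $0\preceq B\preceq I$ and $\tr B=k$.

The matrix
\[
e_{k-1}R=\sum_{|T|=k-1}\det(X_T^\top X_T)\prod_{j\in T}a_j(\theta)^2\,(I-P_T)
\]
is polynomial in $\theta$. So $e_k\cdot(\sigma^\top B\sigma-k)$ and $e_{k-1}\cdot\ip{g}{\sigma}$ are polynomials in $\theta$ of degree at most $2k\Delta$. Apply Lemma~\ref{lem:dim} to their $r$-th powers, for each of the $Q$ maps, with $\eta=\delta/(2Q)$. Our choice of $r$ ensures that $\eta^{-1}(2rk\Delta+1)^m\le4^r$.

The factors $e_k$ and $e_{k-1}$ do not depend on $\sigma$ and cancel. Thus, with probability $1-\delta$, both $\sigma^\top B\sigma-k$ and $\ip{g}{\sigma}$ are bounded by twice their $L^{2r}$ norms, for all maps and all $\theta$. By (F1) and the choice of $C_1$,
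\[
\sigma^\top B\sigma\ge k/2,\qquad|\ip{g}{\sigma}|\le\sqrt k\,\|g\|/2 .
\]
Since $R\preceq I$, it follows that
\[
F(v)\ge(y-Z\sigma)^\top R(y-Z\sigma)\ge y^\top Ry-\sqrt k\,\|g\|+\frac{\lambda k}2\ge y^\top Ry-\frac{\|g\|^2}{2\lambda}.
\]
The right side equals $\sum_i\ip{u_i}{y}^2\,r_i(k-1)\,(1+r_i(k))/2$. Write $o=o_i(k)$. By the monotonicity in Lemma~\ref{lem:vs}, $r_i(k-1)\ge r_i(k)$ and $o_i(2k)\ge2o$. Hence
\[
r_i(k-1)\,\frac{1+r_i(k)}2\ge\frac{2+o}{2(1+o)^2}\ge\frac1{1+2o}\ge r_i(2k).
\]
By \eqref{eq:vs}, $F(v)$ is at least the expected loss of volume sampling of size $2k$. \qed

\subsection{Sampling in Small Memory}

\paragraph{Proof of Proposition~\ref{prop:stream}}
Let $Z=X\diag(v)$. The basic step takes a set $S$ with $|S|<k$ and draws $j$ with probability proportional to $d_j=\|(I-P_S)z_j\|^2$. Starting from the empty set, $k$ steps produce $k$ independent columns, or a basis if the rank is smaller. We then repeatedly drop a uniformly random element and perform the basic step. This down-up walk is within $\varepsilon/2$ of volume sampling after $\mathcal{O}(k\log(k/\varepsilon))$ steps, from any start of positive probability \citep[Theorem~1]{anari}. It remains to implement the step with failure probability $\mathcal{O}(\eta)$, where $\eta=c\varepsilon/(k\log(k/\varepsilon))$. We follow the precision sampling approach \citep{ako,mrwz}.

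Hash each feature to a fresh standard exponential variable $E_j$. The maximizer $j^*$ of $d_j/E_j$ has the required law. Put $D=\sum_jd_j$. With probability $1-\eta$ the maximum is at least $D/\ln(1/\eta)$. With probability $1-\eta$ all $E_j\ge\eta/p$. Since $\E[E_j^{-1};E_j\ge\eta/p]\le1+\ln(p/\eta)$, Markov's inequality gives $\sum_jd_j/E_j\le D(1+\ln(p/\eta))/\eta$, outside a further event of probability $\eta$. So $j^*$ holds a fraction $\phi=\eta/\mathrm{polylog}(p/\eta)$ of this sum.

Generate synthetic labels $g\sim\mathcal N(0,I_n)$ by hashing the row indices, and make four passes.
\begin{enumerate}
\item Compute $Z_S^\top Z_S$ and $Z_S^\top g$. The residual $(I-P_S)g$ can now be evaluated row by row.
\item Accumulate the scaled gradient, with entries $z_j^\top(I-P_S)g/\sqrt{E_j}$, in a Count-Sketch with error $\epsilon=\sqrt{\phi/40}/4$.
\item Query each feature encountered, and keep the $\lceil\epsilon^{-2}\rceil$ largest estimates in absolute value.
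\item Compute $d_j$ exactly for these candidates, using $\mathcal{O}(k)$ words each, and return the maximizer of $d_j/E_j$. If all of them vanish, report that $S$ is a basis.
\end{enumerate}
Entry $j$ of the scaled gradient has law $\mathcal N(0,d_j/E_j)$. The square of entry $j^*$ is at least a quarter of its mean with probability above $0.6$. The squared norm of the gradient is at most ten times its mean with probability $0.9$. So with probability at least $1/2$, entry $j^*$ carries a fraction $\phi/40$ of the squared norm. In that case the guarantee of Section~\ref{sec:review} places it among the candidates. Running $\mathcal{O}(\log(1/\eta))$ independent label vectors in parallel and pooling their candidates reduces the failure probability to $\mathcal{O}(\eta)$. The memory is $k^2+(k/\phi)\,\mathrm{polylog}(p/\eta)$ words, as claimed. \qed

\end{document}
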